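\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Reg}{Reg}

\title{Multiple-Play Bandits with Arbitrary Concave Rewards:\\
The Minimax Regret Is $2^{\Theta(K)}\sqrt T$ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly splits $N$ indivisible plays among $K$ shareable arms. Wang, Xie and Lui (2022) studied this problem when each arm has its own fixed capacity. We let the mean reward be any concave function of the whole allocation. An adversary may change it in every time slot, and the learner sees only a noisy total reward. This is bandit convex optimization on the integer lattice. We give an algorithm with regret $2^{O(K)}\sqrt{T\log T\log^3N}$. For $N\ge2K$ and long horizons we prove a lower bound of $\Omega(K^{-3/2}3^{K/2}\sqrt T)$, even for a fixed reward function. The upper bound rests on a new centerpoint theorem for lattice points that uses function values instead of gradients. The same theorem shows that $2^{O(n)}\log^3N$ evaluations at feasible points suffice to minimize a convex function exactly over the integer points of a convex subset of $[0,N]^n$.
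\end{abstract}

\section{Introduction}

In multiple-play multi-armed bandits (MP-MAB), a learner places $N$ plays on $K$ arms in each time slot and learns from the rewards \citep{avw}. \citet{wxl} allowed several plays on one arm. In their model an allocation $a=(a_1,\dots,a_K)$ has mean reward $\sum_k\min\{a_k,m_k\}\mu_k$, with unknown capacities $m_k$ and per-load means $\mu_k$. Their algorithm learns these parameters arm by arm, and so avoids treating every allocation as a separate action.

Capacities, however, are often shared between arms. Base stations use a common backhaul link, and edge servers draw on a common power supply. With such constraints the mean reward takes a form like
\[
f(a)=\max\Big\{\sum\nolimits_k\mu_kx_k:\ 0\le x\le a,\ Bx\le m\Big\},
\]
where $B$, $m$ and $\mu$ are unknown and may change over time. The case $B=I$ is the model of \citet{wxl}. In general $f$ is no longer a sum over arms, but it is still concave.

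We ask what concavity alone is worth. In \emph{multiple-play bandits with coupled arms} (\texttt{MP-MAB-CA}), the mean reward is an arbitrary, time-varying concave function, and the feedback is one noisy number per slot. Two standard approaches are inadequate. Treating allocations as unrelated actions gives regret of order $N^{(K-1)/2}\sqrt T$ for fixed $K$. Algorithms for bandit convex optimization need fractional allocations, and rounding them can lose a fixed amount in every slot.

We first show that exponential dependence on $K$ is unavoidable. About $3^K$ allocations can each be made optimal without changing the reward of any other allocation. This gives a regret lower bound of $\Omega(K^{-3/2}3^{K/2}\sqrt T)$. (Section~\ref{sec:lower})

We then prove our main geometric result. For every distribution on $\{0,\dots,N\}^n$ there are $2^{O(n)}$ lattice points in the convex hull of its support with the following property. For any concave function, comparing its values at these points rules out a $2^{-O(n)}/\log^2N$ fraction of the distribution. (Section~\ref{sec:stencil})

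We use these point sets to design the \texttt{StencilExp} algorithm, and prove that its regret is at most $2^{O(K)}\sqrt{T\log T\log^3N}$. For $N\ge2K$ and $T\ge3^KK^2N^2$, the minimax regret is therefore $2^{\Theta(K)}\sqrt T$ up to a factor $O(\log^2T)$. (Sections~\ref{sec:alg} and~\ref{sec:regret})

The results concern information, not computation. \texttt{StencilExp} keeps a weight for every allocation, and the constant in the exponent of our upper bound is large.

\section{Related Works}

\textbf{Allocation of indivisible units.} \citet{hp} study shareable arms with decentralized players. The dark pool problem of \citet{abd} has adversarial capacities. These works, like \citet{wxl}, assume rewards that are sums over arms, with feedback from each arm played. \citet{os} treat the non-separable class of M$^\natural$-concave functions and obtain $T^{2/3}$ regret for a fixed function. Our class contains these functions and their sums. For such special classes, the earlier bounds have a better dependence on $K$ than ours.

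\textbf{Bandit convex optimization.} On continuous domains, $\sqrt T$ regret against an adversary was proved, up to logarithms, by \citet{bdkp} in one dimension and by \citet{be} in general. \citet{bjlr} obtain $\tilde O(n^{3/2}\sqrt T)$ in dimension $n$, and \citet{rh} prove a lower bound of $\Omega(n^{4/3}\sqrt T)$. These algorithms may perturb an action on arbitrarily small scales. On the lattice in general dimension, we know of no earlier $\sqrt T$ bound with polylogarithmic dependence on $N$.

\textbf{Convex optimization over the integers.} With gradients, $O(2^nn\log N)$ queries suffice, by the integer centerpoint theorem \citep{doignon,bo}. The flatness approach of \citet{lenstra} now gives running time $(\log n)^{O(n)}$ \citep{rr}, but it accesses the problem at fractional points. The closest work to Section~\ref{sec:stencil} allows only comparisons between integer points. For a class that contains the convex functions, \citet{chirkov} prove a lower bound of order $3^n\log N$, and \citet{veselov} give an algorithm with $2^{O(n^2\log n)}\log N$ comparisons. For convex functions we reduce the exponent to the optimal order $n$, at the price of two more logarithms and with no running time guarantee.

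\textbf{Borrowed ideas.} Our algorithm follows Exp4 \citep{exp4}. Its use of a stationary distribution is a discrete version of the fixed-point kernel of \citet{ble}. The geometric proof uses trimmed regions \citep{km}, the comparison of caps with symmetric regions \citep{elr}, an inequality of \citet{mp}, outlier removal as in \citet{dv}, and a weak form of the rank bound of \citet{alon}. Forcing integer averages by residues goes back to \citet{egz}; see \citet{der} for residues in integer programming.

\section{Model Formulation}

An allocation is a vector of $K\ge2$ nonnegative integers with sum $N$. Put $n=K-1$ and drop the last coordinate. The action space becomes
\begin{equation}\label{eq:simplex}
\A=\Big\{a\in\Z^n:\ a\ge0,\ \sum\nolimits_ka_k\le N\Big\}.
\end{equation}
Our upper bounds hold for every \emph{lattice-convex} set $\A\subseteq\{0,\dots,N\}^n$, meaning that $\A=\conv(\A)\cap\Z^n$. A function on $\A$ is \emph{concave} if it is the restriction of a concave function on $\conv(\A)$. Convex functions are defined likewise.

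In slot $t$ the environment picks a concave $f_t:\A\to[0,1]$, which may depend on earlier slots. Without seeing it, the learner picks $a_t\in\A$ and observes $Y_t=f_t(a_t)+\xi_t$. Given the past, $f_t$ and $a_t$, the noise satisfies $\E e^{x\xi_t}\le e^{x^2/2}$ for all real $x$. This covers rewards in $[0,1]$ and standard Gaussian noise. The regret is
\[
\Reg(T)=\max_{a\in\A}\ \E\sum\nolimits_{t=1}^T\big(f_t(a)-f_t(a_t)\big).
\]
We assume $N\ge3$ and $T\ge2$. Logarithms are natural unless marked otherwise. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

\section{Fundamental Limits of \texttt{MP-MAB-CA}}\label{sec:lower}

In this section $\A$ is the set \eqref{eq:simplex} and $N\ge2n$.

\begin{lemma}[Hidden Optima]\label{lem:hard}
There are a function $g:\A\to[1/n,\,2(n+2)N]$ and a set $\mathcal Y\subseteq\A$ with $|\mathcal Y|\ge\max\{2,3^n/K\}$ and $|\mathcal Y|\le3^n$, such that $g=2$ on $\mathcal Y$ and the following holds. For each $y\in\mathcal Y$, the function $g_y$ obtained from $g$ by setting $g_y(y)=0$ is convex.
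\end{lemma}

\begin{proof}
\textbf{Step 1: define $g$.} Translate $\A$ by $(-1,\dots,-1)$, so that it contains $Q=\{-1,0,1\}^n$. Choose $k_0\in\{1,\dots,n\}$ to maximize $\binom n{k_0}2^{k_0}$, and let $\mathcal Y=\{y\in Q:\|y\|_1=k_0\}$. This set has the stated size. Define the nondecreasing function
\[
\psi(k)=\frac1{k_0-k}\quad(k<k_0),\qquad\psi(k)=2+k-k_0\quad(k\ge k_0).
\]
Let $L=n+2$, and let $d(x)$ be the $\ell_1$ distance from $x$ to $[-1,1]^n$. Put $g(x)=\psi(\|x\|_1)$ on $Q$ and $g(x)=2Ld(x)$ on $\A\setminus Q$. The stated range follows from $d\le N$ on $\A$.

\textbf{Step 2: build affine minorants.} Fix $y\in\mathcal Y$. For $z\in Q\setminus\{y\}$ with $k=\|z\|_1$, let
\[
\phi_z(x)=\psi(k)+L(\langle z,x\rangle-k)-c_k\sum_{i:z_i=0}y_ix_i,
\]
where $c_k=(k_0-k)^{-2}$ for $k<k_0$ and $c_k=0$ otherwise. Then $\phi_z(z)=g(z)$. We claim that $\phi_z(x)\le g_y(x)$ for all $x\in Q$.

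If $x$ differs from $z$ somewhere on the support of $z$, then $\phi_z(x)\le n+1-L<0$. Otherwise $\|x\|_1=k+j$ with $j\ge0$, and there are two cases.
\begin{itemize}
\item If $k\ge k_0$, then $x\ne y$ and $\phi_z(x)=\psi(k)\le\psi(k+j)$.
\item If $h=k_0-k\ge1$, then $\phi_z(x)\le(h+j)/h^2$. This is at most $1/(h-j)$ for $j<h$, and at most $2+j-h$ for $j\ge h$. So it is at most $\psi(k+j)$. Moreover, if $x=y$ then $\phi_z(x)=1/h-h/h^2=0$.
\end{itemize}

\textbf{Step 3: take the maximum.} Each $\phi_z$ is at most $L$ on $Q$ and is $L$-Lipschitz in $\ell_1$. Hence $\phi_z\le L+Ld\le2Ld$ on $\A\setminus Q$. The convex function $\max\{2Ld,\max_{z\ne y}\phi_z\}$ therefore equals $g_y$ on $\A$.
\end{proof}

\begin{theorem}[Sample Complexity and Regret Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] A deterministic algorithm that maximizes every concave function on $\A$ from exact evaluations needs at least $3^{K-1}/K-1$ of them in the worst case.
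\item[(b)] Let the noise be standard Gaussian and let $T\ge3^KK^2N^2$. For every algorithm there is a fixed concave $f:\A\to[0,1]$ for which
\[
\Reg(T)\ge\frac{\sqrt{3^{K-1}T}}{16K^{3/2}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Answer all queries according to $-g$. While two points $y,y'\in\mathcal Y$ remain unqueried, both $-g_y$ and $-g_{y'}$ fit the answers. They have different unique maximizers.

(b) Let $\varepsilon=\frac14\sqrt{|\mathcal Y|/T}$. Then $\varepsilon\le1/(4KN)$, so each $f_y=1-\varepsilon g_y$ takes values in $[0,1]$. Run the algorithm with the reference mean reward $1-\varepsilon g$. Some $y\in\mathcal Y$ is played at most $T/|\mathcal Y|\le T/2$ times in expectation. The KL divergence from this run to the run with $f_y$ is at most $2\varepsilon^2T/|\mathcal Y|=1/8$. By Pinsker's inequality, under $f_y$ the allocation $y$ is played at most $3T/4$ times in expectation. Every other allocation loses at least $\varepsilon/n$, so $\Reg(T)\ge\varepsilon T/(4n)$.
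\end{proof}

Since $O(2^nn\log N)$ gradient queries suffice, part (a) shows that on the lattice function values are exponentially weaker than gradients.

\section{Learning from Function Values}\label{sec:stencil}

A gradient at a centerpoint rules out a halfspace. The following object plays that role when only values are available.

\begin{definition}
Let $p$ be a finitely supported distribution on $\Z^n$. A nonempty set $Z\subseteq\Z^n\cap\conv(\supp p)$ is a \emph{$\tau$-stencil} for $p$ if
\[
p(2z-\conv Z)\ge\tau\qquad\text{for every }z\in Z.
\]
\end{definition}

Suppose that $f$ is concave and that $z$ has the lowest value in $Z$. If $y=2z-x$ with $x\in\conv Z$, then
\begin{equation}\label{eq:cut}
f(y)\le2f(z)-f(x)\le f(z).
\end{equation}
So a $\tau$ fraction of $p$ is ruled out, whichever point of $Z$ turns out to be the worst.

\begin{theorem}[Existence of Stencils]\label{thm:stencil}
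There is an absolute constant $C_0\ge2$ such that every distribution on $\{0,\dots,N\}^n$ has a $\tau$-stencil with at most $(n+1)5^n$ points, where $\tau=C_0^{-n}/\log^2N$.
\end{theorem}

\noindent\emph{Outline.} The full proof is in Appendices~\ref{app:tools}--\ref{app:main}.

\textbf{Step 1: reduce to finding a deep lattice point.} Restrict $p$ to one class modulo $2$. We look for a point $o$ in that class and a symmetric convex set $W$ with two properties. First, $o+W$ lies well inside the convex hull of a large part of $p$. Second, $2^{O(n)}$ translates of $W$ cover that part. Suitable midpoints $(y+o)/2$ then form a stencil. The difficulty is that a lattice polytope may have no interior lattice point.

\textbf{Step 2: enlarge $W$ by averaging centers.} Suppose that few translates of a large multiple $RW$ cover the support. Any badly covered part has a center and a symmetric set of its own. Averaging centers adds these sets, and a volume argument shows that roughly $\log R$ centers are enough. For their average to be a lattice point, we need the centers to be congruent modulo their number.

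\textbf{Step 3: obtain congruences cheaply.} Fixing a class modulo $q$ costs a factor $q^n$ in mass. Fixing the class of an \emph{average of $s$ samples} costs each sample only $q^{O(n/s)}$. We build a hierarchy of longer and longer averages and apply Step 2 from the top level downward. The costs are summable, and at the bottom level $R$ is an absolute constant.

\begin{corollary}[Sample Complexity Upper Bound]
For every lattice-convex $\A\subseteq\{0,\dots,N\}^n$, a deterministic algorithm finds an exact maximizer of any concave function with at most $C^n\log^3N$ evaluations at points of $\A$. It only compares the values.
\end{corollary}

\begin{proof}
Keep a set of candidates, initially $\A$. Evaluate $f$ on a stencil $Z$ for the uniform distribution on the candidates, and let $z$ be its worst point. Discard the candidates in $2z-\conv Z$. By \eqref{eq:cut}, none of them is better than $z$. No candidate remains after $O(1+\tau^{-1}\log|\A|)$ repetitions, and the best evaluated point is then optimal.
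\end{proof}

\section{The \texttt{StencilExp} Algorithm}\label{sec:alg}

When the reward changes over time, no allocation can be discarded for good. We use exponential weights instead, and turn stencils into an estimator that updates all weights from one observation. We work with the convex losses $\ell_t=1-f_t$. With $\tau$ from Theorem~\ref{thm:stencil}, put
\[
I=\lceil\tau^{-1}\log T\rceil,\qquad V=I(n+1)5^n.
\]

\subsection{From Stencils to Loss Estimates}

\begin{lemma}[Exploration Design]\label{lem:design}
Let $p$ be a distribution on $\A$ with full support. There are a measure $\pi$ on at most $V$ points of $\A$, with total mass $|\pi|\in[1-1/T,1]$, and a matrix $G\in[-2,2]^{\A\times\A}$, such that:
\begin{enumerate}
\item[(i)] $\sum_zG(y,z)\ell(z)\le\ell(y)$ for all $y$ and all convex $\ell\ge0$;
\item[(ii)] $\sum_yp(y)G(y,z)=\pi(z)$ for all $z$;
\item[(iii)] $\sum_yp(y)G(y,z)^2\le6\pi(z)$ for all $z$.
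\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: handle a $\tau$ fraction of $p$.} Take a stencil $Z$ for $p$ and define a Markov chain on it. From $z$, draw $y$ from $p$ conditioned on $2z-\conv Z$, and then move to a random $z'\in Z$ with mean $2z-y$. Let $\kappa_0$ be the law of $(y,z,z')$ when $z$ has a stationary distribution. Then $z$ and $z'$ have the same law, and the law of $y$ is at most $p/\tau$. Convexity gives
\begin{equation}\label{eq:mid}
\E[\,2\ell(z)-\ell(z')\mid y,z\,]\le\ell(y).
\end{equation}

\textbf{Step 2: repeat.} Subtract $\tau$ times the law of $y$ from $p$, renormalize, and apply Step 1 again. This produces $\kappa_0,\dots,\kappa_{I-1}$. The measure $\kappa=\sum_{i<I}\tau(1-\tau)^i\kappa_i$ has mass $1-(1-\tau)^I\ge1-1/T$. Its first marginal is at most $p$. Its other two marginals are equal, and we call them $\pi$.

\textbf{Step 3: define $G$.} With a dot denoting summation, set
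\[
G^+(y,z)=\frac{\kappa(y,z,\cdot)}{p(y)},\qquad G^-(y,z)=\frac{\kappa(y,\cdot,z)}{p(y)},\qquad G=2G^+-G^-.
\]
By \eqref{eq:mid}, $\sum_zG(y,z)\ell(z)\le\ell(y)\kappa(y,\cdot,\cdot)/p(y)\le\ell(y)$. Both $G^+$ and $G^-$ have entries in $[0,1]$ and satisfy $\sum_yp(y)G^\pm(y,z)=\pi(z)$. This gives (ii), and (iii) follows from $G^2\le4G^++2G^-$.
\end{proof}

\subsection{The Detail of \texttt{StencilExp}}

Algorithm~\ref{alg} plays from the design of Lemma~\ref{lem:design}. It adds a little uniform exploration on the support of the design to keep the importance weights bounded.

\begin{algorithm}[h]
\caption{\texttt{StencilExp}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eta=\sqrt{\log|\A|/(38VT)}$ and $\varepsilon=\min\{2\eta V,1/2\}$. Let $p_1$ be uniform on $\A$.
\FOR{$t=1,\dots,T$}
\STATE Obtain $(\pi_t,G_t)$ from $p_t$ by Lemma~\ref{lem:design}.
\STATE Let $\sigma_t=(1-\varepsilon)\pi_t/|\pi_t|+\varepsilon\cdot\mathrm{Unif}(\supp\pi_t)$.
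\STATE Play $a_t\sim\sigma_t$ and observe $Y_t$.
\STATE For all $y\in\A$, set $\hat\ell_t(y)=G_t(y,a_t)(1-Y_t)/\sigma_t(a_t)$.
\STATE Set $p_{t+1}(y)\propto p_t(y)\exp(-\eta\hat\ell_t(y))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis of \texttt{StencilExp}}\label{sec:regret}

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
For every lattice-convex $\A\subseteq\{0,\dots,N\}^n$, Algorithm~\ref{alg} satisfies
\[
\Reg(T)\le13\sqrt{VT\log|\A|}+1\le C^n\sqrt{T\log T\,\log^3N}.
\]
\end{theorem}

\begin{proof}
The second inequality follows from the definition of $V$ and $\log|\A|\le n\log(N+1)$. The first is trivial if $|\A|=1$. It is also trivial if $2\eta V>1/2$, since the bound then exceeds $T$. So assume $\eta>0$ and $\varepsilon=2\eta V$. Let $\E_t$ denote expectation given the past and $f_t$.

\textbf{Step 1: the estimates are optimistic.} By (iii) of Lemma~\ref{lem:design}, $G_t(y,z)=0$ whenever $z\notin\supp\pi_t$. Hence (i) gives $\E_t\hat\ell_t(y)=\sum_zG_t(y,z)\ell_t(z)\le\ell_t(y)$.

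\textbf{Step 2: bound one update.} Condition on $a_t=z$ and put $x=\eta G_t(y,z)/\sigma_t(z)$. Then $|x|\le2\eta V/\varepsilon=1$. Since $e^w\le1+w+w^2$ for $w\le3/2$,
\[
\E_t\big[e^{-\eta\hat\ell_t(y)}\mid a_t=z\big]\le e^{-x\ell_t(z)+x^2/2}\le1-x\ell_t(z)+3x^2.
\]
Average over $z\sim\sigma_t$ and $y\sim p_t$. Using (ii), (iii), $\sigma_t\ge\pi_t/2$ and Jensen's inequality, we get
\[
\E_t\log\sum_yp_t(y)e^{-\eta\hat\ell_t(y)}\le-\eta\langle\pi_t,\ell_t\rangle+36\eta^2V.
\]

\textbf{Step 3: sum over time.} The logarithms on the left telescope. For any $a\in\A$ their sum is at least $-\log|\A|-\eta\sum_t\hat\ell_t(a)$. Together with Step 1, this gives
\[
\E\sum_t\big(\langle\pi_t,\ell_t\rangle-\ell_t(a)\big)\le\frac{\log|\A|}\eta+36\eta VT.
\]
Finally $\langle\sigma_t,\ell_t\rangle\le\langle\pi_t,\ell_t\rangle+\varepsilon+1/T$. So $\Reg(T)\le\eta^{-1}\log|\A|+38\eta VT+1$, and the choice of $\eta$ completes the proof.
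\end{proof}

\section{Conclusion}

Concavity alone makes the allocation of indivisible plays learnable at rate $\sqrt T$, with polylogarithmic dependence on the number of plays. This needs neither separability, nor stationarity, nor feedback from individual arms. The price is a factor $2^{\Theta(K)}$, so polynomial dependence on $K$ requires further structure, such as that assumed by \citet{wxl}. We have not determined the base of the exponential, which is at least $\sqrt3$. Whether it equals $\sqrt3$, and how fast stencils can be computed, remain open.

\appendix

\section{The Appendix Overview}

The appendix proves Theorem~\ref{thm:stencil}.
\begin{itemize}
\item Appendix~\ref{app:tools} proves the geometric and arithmetic tools.
\item Appendix~\ref{app:frames} constructs a deep lattice point and shows how to improve it.
\item Appendix~\ref{app:main} runs the construction through the hierarchy and extracts the stencil.
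\end{itemize}

All measures are nonnegative and finitely supported, and $|\mu|$ is the total mass of $\mu$. A \emph{shape} is a nonempty compact convex set $W\subseteq\mathbb R^n$ with $W=-W$, possibly of lower dimension. In dimension zero a point has volume $1$. We use Carath\'eodory's theorem and the following standard facts, valid in every dimension up to $n$.
\begin{enumerate}
\item[(F1)] If $A+W\subseteq B+W$, where $B$ is compact and convex and $W$ is a shape, then $A\subseteq B$.
\item[(F2)] A shape $W$ is covered by at most $(1+2/\epsilon)^n$ translates of $\epsilon W$ centered in $W$.
\item[(F3)] A convex body $D$ with centroid $z$ satisfies $D-D\subseteq(n+1)(D-z)$. A slab whose width is $w$ times the width of $D$ in the same direction contains at most an $nw$ fraction of its volume.
\item[(F4)] Convex bodies $A,B$ with centroid $0$ satisfy $\vol(A)\vol(B)\le\vol(A+B)\vol(A\cap(-B))$ \citep{mp}.
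\end{enumerate}

\section{Geometric and Arithmetic Tools}\label{app:tools}

\subsection{Trimmed Regions}

For $\delta>0$, let $D_\delta(\mu)$ be the set of means of probability measures $\lambda\le\mu/\delta$. It is a compact convex subset of $P(\mu):=\conv(\supp\mu)$, and it grows when $\delta$ decreases or $\mu$ increases. If $D=D_\delta(\mu)$ is nonempty and $u$ is linear, then
\begin{equation}\label{eq:tail}
\mu\{y:\ u(y)>\max\nolimits_Du\}<\delta.
\end{equation}
Otherwise the mean of $\mu$ conditioned on this set would belong to $D$.

\begin{lemma}[Deleting a Little Mass]\label{lem:delete}
Let $W$ be a shape with $o+W\subseteq D_\delta(\mu)$ and $P(\mu)-P(\mu)\subseteq\Gamma W$, where $\Gamma\ge1$. If $\mu'\le\mu$ and $|\mu|-|\mu'|\le\delta/(2\Gamma)$, then $o+W/2\subseteq D_{\delta/2}(\mu')$.
\end{lemma}

\begin{proof}
Let $\lambda\le\mu/\delta$ be a probability measure. Then $\min\{\lambda,\mu'/\delta\}$ has mass $1-\zeta$ with $\zeta\le1/(2\Gamma)$. After normalization it is at most $2\mu'/\delta$, and its mean differs from that of $\lambda$ by an element of $\zeta(P(\mu)-P(\mu))\subseteq W/2$. So $o+W\subseteq D_{\delta/2}(\mu')+W/2$. Apply (F1).
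\end{proof}

\begin{lemma}[Mass Near a Trimmed Region]\label{lem:half}
Let $b$ be a positive multiple of $4$ and $\beta=\frac12b^{-2-11n/b}$. If $\lambda$ is a probability measure with mean $m$ and $D=D_\beta(\lambda)$, then $\lambda(m+b(D-D))\ge1/2$.
\end{lemma}

\begin{proof}
Assume $m=0$, so that $0\in D$. Suppose that the complement $F$ of $b(D-D)$ has mass above $1/2$. For each $y\in F$, separation gives a linear $u_y$ with $u_y(y)=1$ and $|u_y|\le1/b$ on $D-D$. By \eqref{eq:tail}, $\lambda\{|u_y|>1/b\}<2\beta$.

Put $k=b/4$ and $h=\lfloor k6^{n/k}\rfloor+1\le\frac b26^{4n/b}$. Draw $y_1,\dots,y_h$ independently from $\lambda$ conditioned on $F$. The expected number of pairs $i\ne j$ with $|u_{y_i}(y_j)|>1/b$ is at most $4\beta h^2\le1/2$, because $6^8\le b^{11}$. Fix a draw with no such pair.

The matrix $(u_{y_i}(y_j))_{i,j}$ has rank at most $n$. Consider the sums of $k$ distinct columns. Each has sup norm at most $5/4$, and any two are more than $1/2$ apart. Comparing volumes in the column space shows that there are at most $6^n$ of them. But $\binom hk\ge(h/k)^k>6^n$, a contradiction.
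\end{proof}

\begin{lemma}[Covering by the Symmetric Part]\label{lem:cover}
Let $U$ be a convex body with centroid $0$ in a space of dimension at most $n$. Let $B=U\cap(-U)$ and $b\ge1$. Then at most $e^{4n/b}$ translates of $4b^2B$ cover $U-U$.
\end{lemma}

\begin{proof}
Let $L=U\cap(-bU)\subseteq bB$. By (F4) for $U$ and $bU$, we have $\vol L\ge(1+1/b)^{-n}\vol U$. Take a maximal family of points $x_i\in U$ for which the sets $x_i/b+L$ are disjoint. These sets lie in $(1+1/b)U$, so there are at most $e^{2n/b}$ of them. By maximality, $U$ is covered by the sets $x_i+b(L-L)\subseteq x_i+2b^2B$. Now take differences.
\end{proof}

\subsection{Congruent Averages}

\begin{lemma}[Alignment]\label{lem:align}
Let $s,q\ge2$ be integers and $c\in\Z^n$. Let $\nu$ be a probability measure on a finite set $\Omega$, and let $m:\Omega\to c+s\Z^n$. There is a probability measure on $\Omega^s$ such that each marginal is at most $q^{4n/s}\nu$, and $\frac1s\sum_im(\omega_i)$ is an integer vector whose class modulo $q$ is almost surely constant.
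\end{lemma}

\begin{proof}
Give $\omega$ the label $(m(\omega)-c)/s\bmod q$ in the group $(\Z/q\Z)^n$. The average equals $c+\sum_i(m(\omega_i)-c)/s$, so it suffices to make the sum of the labels constant.

Let $\alpha_j$ be the largest atom of the sum of $j$ independent labels. Then $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_s\ge q^{-n}$. So fewer than $s/4$ indices $j\le s$ have $\alpha_{j-1}/\alpha_j>q^{4n/s}$. Choose $j\in\{1,\dots,s-1\}$ such that neither $j$ nor $s-j$ is one of them.

Draw $j$ independent samples from $\nu$, conditioned on their labels having the most likely sum. By Bayes' rule, each sample has density at most $\alpha_{j-1}/\alpha_j$ with respect to $\nu$. Draw the other $s-j$ samples independently in the same way.
\end{proof}

\begin{corollary}[Integer Means]\label{cor:mean}
Let $b\ge4$ and $q\ge1$ be integers, let $\nu$ be a probability measure on a finite set $\Omega$, and let $m:\Omega\to c+qb\Z^n$. Some probability measure $\lambda\le b^{16n/b}\nu$ has $\E_\lambda m\in c+q\Z^n$.
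\end{corollary}

\begin{proof}
Replacing $m$ by $(m-c)/q$, assume $c=0$ and $q=1$. For $i=0,1,\dots$, apply Lemma~\ref{lem:align} with $s=2^ib$ and modulus $2^{i+1}b$, each time to the sequences and averages produced by the previous application. All averages lie in the bounded set $\conv m(\Omega)$. So after finitely many steps the average almost surely equals one integer vector. Let $\lambda$ be the average of all marginals on $\Omega$. Its mean is that vector, and the logarithm of its density is at most
\[
\sum_{i\ge0}\frac{4n\log(2^{i+1}b)}{2^ib}=\frac{4n}b(2\log b+4\log2)\le\frac{16n\log b}b.\qedhere
\]
\end{proof}

\section{Constructing a Deep Lattice Point}\label{app:frames}

Let $\nu$ be a measure on $S$-tuples $\mathbf y=(y_1,\dots,y_S)$ of points of $\{0,\dots,N\}^n$. The \emph{average} of a tuple is $\frac1S\sum_iy_i$. The \emph{entry measure} $\mu$ of $\nu$ is the average of its $S$ marginals. Deleting all tuples that have an entry in a set $E$ reduces both $|\nu|$ and $|\mu|$ by at most $S\mu(E)$.

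\begin{definition}
A point $o$ and a shape $W$ form a \emph{frame} for $\mu$ with parameters $(\delta,\Gamma,R,H)$, where $\delta>0$ and $\Gamma,R,H\ge1$, if:
\begin{enumerate}
\item[(i)] $o+W\subseteq D_\delta(\mu)$;
\item[(ii)] $P(\mu)-P(\mu)\subseteq\Gamma W$;
\item[(iii)] at most $H$ translates of $RW$ cover $\supp\mu$.
\end{enumerate}
We call $o$ the center of the frame.
\end{definition}

\subsection{The First Frame}

\begin{lemma}\label{lem:first}
Let $\Gamma=4n(n+1)S$ and $J=(n+1)\Gamma$. Let $\nu$ be a probability measure on $S$-tuples whose averages lie in $c+qJ\Z^n$. For some $\nu'\le\nu$, the entry measure of $\nu'$ has a frame with center in $c+q\Z^n$ and parameters $(\delta,\Gamma,\Gamma,1)$, where $1/\delta=24Sn^2\log_2(nN)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: remove outliers.} For the current entry measure $\mu$, write $D=D_{2\delta}(\mu)$ and $P=P(\mu)$. Suppose that in some direction the width of $D$ is less than $1/(2n)$ times that of $P$. Delete all tuples with an entry outside the smallest slab in that direction containing $D$. By \eqref{eq:tail}, this removes mass at most $4S\delta$. By (F3), either the dimension of $P$ drops or its volume falls by at least half.

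A $d$-dimensional lattice polytope in $[0,N]^n$ has volume between $1/d!$ and $(N\sqrt n)^d$. So there are at most $n(1+n\log_2(n^{3/2}N))\le3n^2\log_2(nN)$ deletions. They remove mass at most $1/2$ in total, so $D$ is never empty. Let $\nu'$ be the final measure, and keep the names $\mu,D,P$. Then $D-D\supseteq(P-P)/(2n)$.

\textbf{Step 2: find a deep combination of averages.} The centroid $z$ of $D$ is the mean of a probability measure $h\mu$ with $0\le h\le1/(2\delta)$. Give the tuple $\mathbf y$ probability $\nu'(\mathbf y)\frac1S\sum_ih(y_i)$. The resulting entry measure $\lambda$ satisfies $h\mu/S\le\lambda\le\mu/(2\delta)$. Its mean $x$ is a convex combination of averages of tuples.

If $h'\mu$ represents another point of $D$, then $\lambda+(h'-h)\mu/S$ is a probability measure that is at most $\mu/\delta$. Hence $x+(D-z)/S\subseteq D_\delta(\mu)$. By (F3) and Step 1,
\[
x+\tfrac2\Gamma(P-P)\subseteq D_\delta(\mu).
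\]

\textbf{Step 3: round.} Write $x$ as a convex combination of $n+1$ averages. Round $n$ of the weights down to multiples of $1/J$, and give the excess to the remaining one. The result is a point $o\in c+q\Z^n$ with $o-x\in\frac nJ(P-P)\subseteq\frac1\Gamma(P-P)$. Take $W=(P-P)/\Gamma$.
\end{proof}

\subsection{A Shape for Any Part of the Measure}

\begin{lemma}\label{lem:local}
Let $b$ be a positive multiple of $4$, and put $\gamma=b^{-2-27n/b}/(4S)$ and $\rho=12Sb^3$. Let $\nu$ be a measure on $S$-tuples with averages in $c+qb\Z^n$ and entry measure $\mu$. For every set $E$ with $\alpha=\mu(E)>0$, there are $x\in c+q\Z^n$, a shape $B$ and a point $v$ such that
\[
x+B\subseteq D_{\gamma\alpha}(\mu),\qquad\mu\big(E\cap(v+\rho B)\big)\ge\gamma\alpha.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: choose the center.} Choose a tuple $\mathbf y$ and a marked position $i$ with probability $\nu(\mathbf y)\mathbf 1\{y_i\in E\}/(S\alpha)$. By Corollary~\ref{cor:mean}, we can reweight this law by a density at most $\Lambda=b^{16n/b}$ so that the expected average is a point $x\in c+q\Z^n$. Translate so that $x=0$.

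Under the reweighted law, let $\lambda$ be the entry measure and let $\lambda_1$ be the law of the marked entry. Then $\lambda$ has mean $0$, and
\begin{equation}\label{eq:dom}
\lambda\le\Lambda\mu/\alpha,\qquad\lambda_1\le\Lambda\mu|_E/\alpha,\qquad\lambda_1\le S\lambda.
\end{equation}
Let $\beta$ be as in Lemma~\ref{lem:half} and put $Q=D_{\beta/(2S)}(\lambda)$. Since $\gamma=\beta/(2S\Lambda)$, we have $Q\subseteq D_{\gamma\alpha}(\mu)$.

Work in the linear span of $\supp\lambda$. If this span is $\{0\}$, take $B=\{0\}$ and $v=0$. Otherwise $0$ is an interior point of $Q$, because $Q$ contains the mean of every probability measure that is at most $2\lambda$.

\textbf{Step 2: find a cap with centroid $0$.} The function $u\mapsto\int_Q(1+u(y))_+\,dy$ on linear functionals is differentiable and coercive. At a minimizer $u$ its gradient vanishes, which says that $U=Q\cap\{u\ge-1\}$ has centroid $0$. Let $B=U\cap(-U)$. Then $B\subseteq Q$, which gives the first conclusion.

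Let $w\in Q$ attain $a=\max_Qu$, and let $F=\{u\ge-2Sa\}$. For $y\in Q\cap F$, the point $w+(y-w)/(1+2S)$ lies in $Q\cap\{u\ge0\}\subseteq U$. Therefore
\begin{equation}\label{eq:cap}
(Q\cap F)-(Q\cap F)\subseteq3S(U-U).
\end{equation}

\textbf{Step 3: show that the marked entry is often near the cap.} The function $1+\mathbf 1\{u>0\}-\lambda\{u>0\}$ is a probability density with respect to $\lambda$, and it is at most $2$. Under it, $u$ has mean $\E_\lambda u_+$. Hence $\E_\lambda u_-=\E_\lambda u_+\le a$. Markov's inequality and \eqref{eq:dom} give $\lambda_1(F)\ge1/2$. (If $u=0$, then $F$ is the whole space.)

Let $\lambda_2$ be $\lambda_1$ conditioned on $F$. Then $\lambda_2\le2S\lambda$, so $D_\beta(\lambda_2)\subseteq Q\cap F$. By Lemma~\ref{lem:half} and \eqref{eq:cap}, a translate of $3Sb(U-U)$ has $\lambda_1$-mass at least $1/4$. By Lemma~\ref{lem:cover}, some translate $v+\rho B$ has $\lambda_1$-mass at least $e^{-4n/b}/4$. Finally, \eqref{eq:dom} gives
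\[
\mu\big(E\cap(v+\rho B)\big)\ge\frac{\alpha e^{-4n/b}}{4\Lambda}\ge\gamma\alpha.\qedhere
\]
\end{proof}

\subsection{Improving a Frame}

In the next lemma the new scale $R'$ does not depend on the old scale $R$.

\begin{lemma}\label{lem:refine}
Let $r\ge2$ be even, and let $\gamma,\rho$ be as in Lemma~\ref{lem:local} with $b=r^2$. Let $\nu$ be a measure on $S$-tuples with $|\nu|\le1$ and averages in $c+qr^3\Z^n$. Suppose that its entry measure $\mu$ has a frame $(o,W)$ with $o\in c+qr\Z^n$ and parameters $(\delta,\Gamma,R,H)$. Then for some $\nu'\le\nu$, the entry measure of $\nu'$ has a frame with center in $c+q\Z^n$ and parameters
\[
\delta'=\delta\Big(\frac\gamma{2r\Gamma S}\Big)^r,\quad\Gamma'=2r\Gamma,\quad R'=96Sr^7,\quad H'=H(1+rR)^{n/r}\,\frac2\gamma\log\frac1{\delta'}.
\]
\end{lemma}

\begin{proof}
Put $\theta=(1+rR)^{n/r}$ and $\delta^{(j)}=\delta(\gamma/(2r\Gamma S))^j$. Volumes are taken in the span of $W$.

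\textbf{Step 1: cover the support greedily.} Start with $j=0$, $M=W$ and $E=\supp\mu$. While $\mu(E)>\delta^{(j)}/(2r\Gamma S)$, do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:local} to $E$, with $qr$ in place of $q$. It gives $x\in c+qr\Z^n$, $B$ and $v$, with $x+B\subseteq D_{\delta^{(j+1)}}(\mu)$. Put $B'=B\cap RW$.
\item If $\vol(M+B')>\theta\vol M$, increase $j$ by one, record $x_j=x$ and $B_j=B'$, and replace $M$ by $M+B'$.
\item In either case, remove $E\cap(v+\rho B)$ from $E$.
\end{enumerate}
At all times $M=W+B_1+\dots+B_j\subseteq(1+jR)W$. Reaching $j=r$ would give $\theta^r<(1+rR)^n$, which is false. So $j\le r-1$ throughout. Each iteration removes at least a $\gamma$ fraction of $\mu(E)$, and the loop runs only while $\mu(E)>\delta'$. Hence there are at most $\frac2\gamma\log\frac1{\delta'}$ iterations.

\textbf{Step 2: count the translates.} Consider one iteration. Two removed points in the same translate of $RW$ differ by an element of $2\rho B\cap2RW\subseteq2\rho B'$. So at most $H$ translates of $2\rho B'$ cover the removed set.

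If $B'$ was added to $M$, it is contained in the final $M$. Otherwise, take a maximal family of disjoint translates of the current $M$ centered in $B'$. It has at most $\theta$ members, so at most $\theta$ translates of $2M$ cover $B'$. Since $M$ only grows, in both cases at most $H\theta$ translates of $4\rho M$ cover the removed set, where $M$ is now the final shape.

Put $W'=M/(2r)$, so that $4\rho M=R'W'$. Then at most $H'$ translates of $R'W'$ cover $\supp\mu\setminus E$.

\textbf{Step 3: average the centers.} With the final value of $j$, let
\[
o'=\frac{(r-j)o+x_1+\dots+x_j}r\in c+q\Z^n.
\]
The sets $o+W$ and $x_i+B_i$ all lie in the convex set $D_{\delta^{(j)}}(\mu)$. Since $j<r$, so does $o'+M/r$. Also $P(\mu)-P(\mu)\subseteq\Gamma M=\Gamma'W'$.

Obtain $\nu'$ by deleting the tuples with an entry in the final $E$, and let $\mu'$ be its entry measure. The deleted mass is at most $\delta^{(j)}/(2r\Gamma)$. Lemma~\ref{lem:delete}, applied to the shape $M/r$ and the constant $r\Gamma$, gives $o'+W'\subseteq D_{\delta^{(j)}/2}(\mu')\subseteq D_{\delta'}(\mu')$.
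\end{proof}

\section{Proof of Theorem~\ref{thm:stencil}}\label{app:main}

\textbf{Step 1: build the hierarchy.} Let $L\ge1$ be the least integer with $4^L\ge n$, so that $2^L\le2\sqrt n$. Set $S_0=1$ and $q_{-1}=2$. For $0\le k<L$ put
\[
r_k=2^{k+1},\qquad S_{k+1}=r_kS_k,\qquad q_k=r_k^3q_{k-1},
\]
and put $q_L=4n(n+1)^2S_Lq_{L-1}$. Since $\log n=O(L)$, both $\log S_k$ and $\log q_k$ are $O((k+1)^2)$ for all $0\le k\le L$.

Let $\nu_0$ be $p$ conditioned on its heaviest class modulo $q_0=16$. Given $\nu_k$, apply Lemma~\ref{lem:align} to the averages of its tuples, with $s=r_k$ and $q=q_{k+1}$. Concatenating the $r_k$ tuples gives a probability measure $\nu_{k+1}$ on $S_{k+1}$-tuples.

Under $\nu_k$, all averages lie in one class $c_k+q_k\Z^n$. An average at level $k+1$ is the mean of $r_k$ averages at level $k$, so
\begin{equation}\label{eq:nest}
c_{k+1}+q_k\Z^n\subseteq c_k+q_{k-1}r_k\Z^n.
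\end{equation}
The entry measure of $\nu_L$ is at most
\begin{equation}\label{eq:density}
16^n\prod_{k<L}q_{k+1}^{4n/r_k}\cdot p=e^{O(n)}p.
\end{equation}

\textbf{Step 2: descend the hierarchy.} Apply Lemma~\ref{lem:first} to $\nu_L$ with $q=q_{L-1}$. This gives a frame with center in $c_L+q_{L-1}\Z^n$. Now proceed for $k=L-1,\dots,0$.

At the start of step $k$ we have a measure of mass at most $1$, supported on $\supp\nu_{k+1}$. Its entry measure has a frame with center in $c_{k+1}+q_k\Z^n$. Cut each tuple into its $r_k$ blocks and average the block marginals. The result is supported on $\supp\nu_k$ and has the same entry measure. By \eqref{eq:nest}, Lemma~\ref{lem:refine} applies with $r=r_k$, $q=q_{k-1}$ and $c=c_k$. It returns a frame with center in $c_k+q_{k-1}\Z^n$.

Let $(\delta_k,\Gamma_k,R_k,H_k)$ be the parameters obtained at level $k$. We end with a measure $\mu$ on $c_0+2\Z^n$ and a frame $(o,W)$ with $o\in c_0+2\Z^n$. The entry measure has only decreased, so $\mu\le e^{O(n)}p$ by \eqref{eq:density}.

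\textbf{Step 3: add up the losses.} The lemmas give $\log R_k=O((k+1)^2)$ and $\log\Gamma_k=O(L^2)$ for all $k$. In particular $R_0=96\cdot2^7$. The number $\gamma_k$ used at level $k$ satisfies $\log(1/\gamma_k)=O(n(k+1)4^{-k}+L^2)$. Therefore
\[
\log\frac{\delta_L}{\delta_0}=\sum_{k<L}r_k\log\frac{2r_k\Gamma_{k+1}S_k}{\gamma_k}=\sum_{k<L}O\Big(\frac{n(k+1)}{2^k}+2^kL^2\Big)=O(n).
\]
Since $1/\delta_L\le e^{O(n)}\log N$, we get $1/\delta_k\le e^{O(n)}\log N$ for every $k$. Similarly,
\[
\sum_{k<L}\Big(\frac n{r_k}\log(1+r_kR_{k+1})+\log\frac2{\gamma_k}\Big)=\sum_{k<L}O\Big(\frac{n(k+1)^2}{2^k}+L^2\Big)=O(n).
\]
With $x=n+\log\log N$, the inequality $x^L\le L!\,e^x$ gives
\[
\prod_{k<L}\log\frac1{\delta_k}\le(Cx)^L\le e^{O(n)}\log N.
\]
As $H_L=1$, we conclude that
\begin{equation}\label{eq:final}
1/\delta_0\le e^{O(n)}\log N,\qquad H_0\le e^{O(n)}\log N,\qquad\Gamma_0\le e^{O(n)}.
\end{equation}

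\textbf{Step 4: extract the stencil.} By (F2), we can partition $\supp\mu$ into at most $H_*=H_0(1+32R_0)^n$ cells, each inside a translate of $W/16$. Two points in one cell differ by an element of $W/8$. Let $A$ be the union of the cells with $\mu$-mass at least $\delta_0/(2\Gamma_0H_*)$. The other cells have total mass at most $\delta_0/(2\Gamma_0)$, so Lemma~\ref{lem:delete} gives $o+W/2\subseteq\conv A$.

By (F2) and (F1), there are at most $5^n$ points of $o+W/2$ whose convex hull contains $o+W/4$. Each is a convex combination of at most $n+1$ points of $A$. So some $A'\subseteq A$ with $|A'|\le(n+1)5^n$ satisfies $o+W/4\subseteq\conv A'$. Define
\[
Z=\{(y+o)/2:\ y\in A'\}.
\]
Since $y\equiv o\pmod2$ and $o\in\conv A$, we have $Z\subseteq\Z^n\cap\conv(\supp p)$. Moreover $o+W/8\subseteq\conv Z$.

Let $z=(y+o)/2\in Z$, and let $y'$ lie in the cell of $y$. Then
\[
2z-y'=o+(y-y')\in o+W/8\subseteq\conv Z.
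\]
So $2z-\conv Z$ contains the whole cell of $y$. By $\mu\le e^{O(n)}p$ and \eqref{eq:final},
\[
p(2z-\conv Z)\ge e^{-O(n)}\frac{\delta_0}{2\Gamma_0H_*}\ge\frac{C_0^{-n}}{\log^2N}
\]
for a large enough absolute constant $C_0$. \qed

\end{document}
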